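\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath}
\renewcommand{\baselinestretch}{1.15}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\wh}{\widehat}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\blambda}{\boldsymbol{\lambda}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
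\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\bve}{\boldsymbol{\varepsilon}}
\newcommand{\qqed}{\hfill $\Box$ \medskip}

\begin{document}

\title{A Short Proof of the Limit Theorem for Generalized\\
Yule-Walker Estimation with Diverging Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Dou, Parrella and Yao (2016). For a
stationary $\alpha$-mixing spatio-temporal model with $p$ locations and sample size
$n$, the generalized Yule-Walker estimator is asymptotically normal if
$p=o(\sqrt n)$, and has error $O_p(p/n)$ if $\sqrt n=O(p)$ and $p=o(n)$. The moment
and mixing conditions are unchanged. A pair of telescoping sums replaces the small
blocks, the truncation and the Lindeberg condition of the original argument. The
only fact about mixing that we quote is Davydov's covariance inequality, and no
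central limit theorem is quoted. We also make explicit two non-degeneracy
requirements which the original proof uses tacitly, and show that the statement is
false without them.
\end{abstract}

\section{Introduction}

Spatial dynamic panel data models explain the observation at a location by its own
past and by present and past observations at other locations. Yu et al.\ (2008)
study such a model with three regression coefficients common to all locations. Dou
et al.\ (2016) give each of the $p$ locations its own three coefficients, and
estimate them by fitting one row of a Yule-Walker equation at a time. Gao et al.\
(2019) extend the method to banded coefficient matrices, and Reuvers and Wijler
(2021) develop a sparse version. The main result of Dou et al.\ (2016) is their
Theorem 2, which describes the estimator when $p$ grows with the sample size $n$.

Nearly all of the original proof is spent on a central limit theorem. The errors are
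only assumed to be uncorrelated with the previous observation, so the summands need
not be martingale differences. Their law changes with $p$, so the theorem of
Ibragimov (1962) for a single mixing sequence does not apply either. Following Fan
and Yao (2003), Dou et al.\ (2016) cut the sum into large and small blocks whose
lengths are tuned to $n$ and to the mixing rate. They then discard the small blocks,
truncate the summands, recompute the variance after each reduction, and appeal to
the Lindeberg theorem. Limit theorems for dependent triangular arrays are available;
see, e.g., Peligrad and Utev (1997), Rio (1997), Francq and Zako\"{\i}an (2005) and
Neumann (2013). Quoting a result of that kind would only move the work into its
proof.

We prove the required limit directly. The exponential of a sum over the past is
telescoped from its left end, and the exponential of the next $m$ terms from its
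right end. The covariance of the two exponentials then becomes a double sum, to each
term of which the usual covariance inequality applies. This shows that
\emph{adjacent} blocks are already close enough to independent, so no gaps are
needed. It also allows $m$ to stay \emph{fixed} as $n\to\infty$. One Taylor expansion
then handles a block, and no truncation is needed.

The use of adjacent blocks of fixed length is due to Newman (1980), who treats
associated variables. Arab and Oliveira (2017) follow the same scheme under a weak
dependence condition which postulates a double-sum covariance bound. Telescoping over
the past is a standard step in the Lindeberg method for dependent variables, as in
Rio (1997). What we add is the observation that telescoping on both sides yields the
bound required by Newman's scheme under exactly the conditions of Dou et al.\ (2016).
This avoids the term-by-term Gaussian replacement of the Lindeberg method, as well as
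the truncation and the fourth-order covariance bounds in Bolthausen's (1982) proof by
Stein's method. Our linearization of the estimator is essentially that of Dou et al.\
(2016), written in matrix form.

Section 2 recalls the model and the estimator, and Section 3 states the conditions
and the theorems. Section 4 shows by example why non-degeneracy is needed, and
Section 5 concludes. The proofs are given in full in the Appendix.

\section{Model and Estimation Method}

\subsection{Model}

Let $\by_t=(y_{1,t},\ldots,y_{p,t})^T$ be a stationary process with mean zero such that
\begin{equation}\label{model}
\by_t=D(\blambda_0)\bW\by_t+D(\blambda_1)\by_{t-1}+D(\blambda_2)\bW\by_{t-1}+\bve_t .
\end{equation}
Here $D(\blambda_k)=\diag(\lambda_{k1},\ldots,\lambda_{kp})$ is unknown, and $\bW$ is
a $p\times p$ weight matrix with rows $\bw_1^T,\ldots,\bw_p^T$. The equation for
location $i$ is
\begin{equation}\label{row}
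y_{i,t}=\bx_{i,t}^T\btheta_i+\varepsilon_{i,t},\qquad
\bx_{i,t}=(\bw_i^T\by_t,\;y_{i,t-1},\;\bw_i^T\by_{t-1})^T,\qquad
\btheta_i=(\lambda_{0i},\lambda_{1i},\lambda_{2i})^T .
\end{equation}
The parameter $\btheta_i$ may be fixed, as in the notation of Dou et al.\ (2016), or
may vary with $p$ in a bounded set.

\subsection{Generalized Yule-Walker estimation}

Write $\bSigma_k=\cov(\by_{t+k},\by_t)$, let $\be_i$ be the $i$-th coordinate vector,
and put
\[
\bX_i=\E(\by_{t-1}\bx_{i,t}^T)=(\bSigma_1^T\bw_i,\;\bSigma_0\be_i,\;\bSigma_0\bw_i).
\]
If $\bve_t$ is uncorrelated with $\by_{t-1}$, then (\ref{row}) gives the $p$
Yule-Walker equations $\E(\by_{t-1}y_{i,t})=\bX_i\btheta_i$. The estimator is the
least squares solution of their sample version:
\begin{equation}\label{estimator}
\wh\btheta_i=(\wh\bX_i^T\wh\bX_i)^{-1}\wh\bX_i^T\wh\bY_i,\qquad
\wh\bX_i=\frac1n\sum_{t=1}^n\by_{t-1}\bx_{i,t}^T,\qquad
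\wh\bY_i=\frac1n\sum_{t=1}^n\by_{t-1}y_{i,t}.
\end{equation}
This is the form used in the proofs of Dou et al.\ (2016). They also write the
estimate of $\bSigma_0$ as an average over $\by_1,\ldots,\by_n$ instead of
$\by_0,\ldots,\by_{n-1}$. Remark 3 in the Appendix covers that version.

\section{Theoretical properties}

We write $\|\cdot\|_2$ for the Euclidean norm of a vector and the operator norm of a
matrix, $\|\cdot\|_1$ for the sum of the absolute entries of a vector, and
$\|\xi\|_{L^r}=(\E|\xi|^r)^{1/r}$. Let $\cF_a^b=\sigma(\by_t:a\le t\le b)$ and
\[
\alpha(k)=\sup_p\;\sup_{A\in\cF_{-\infty}^0,\;B\in\cF_k^\infty}|P(A\cap B)-P(A)P(B)|,
\qquad k\ge0 .
\]
For a given location $i$, the conditions of Dou et al.\ (2016) are the following.
\begin{itemize}
\item[A1.] $\bW$ is known and has zero diagonal, and $\bI-D(\blambda_0)\bW$ is nonsingular.
\item[A2.] (a) $\cov(\by_{t-1},\bve_t)=0$.

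(b) $\{\by_t\}$ is strictly stationary, and
$\sum_{k\ge1}\alpha(k)^{\gamma/(4+\gamma)}<\infty$ for some $\gamma>0$.

(c) The absolute moments of order $4+\gamma$ of
\[
\bw_i^T\bSigma_1\by_t,\quad \be_i^T\bSigma_0\by_t,\quad \bw_i^T\bSigma_0\by_t,\quad
\bw_i^T\by_t,\quad y_{1,t},\;\ldots,\;y_{p,t},
\]
and the diagonal entries of $\bX_i^T\bX_i$, have a bound which does not depend on $p$.
\item[A3.] $\bX_i$ has rank 3.
\end{itemize}

\noindent
{\bf Remark 1}. The first three variables in A2(c) are the components of
$\bX_i^T\by_t$. The mixing coefficients are common to all $p$, and the moment bound
is common to all coordinates of $\by_t$. This is how Dou et al.\ (2016) use A2; see
their bound (14) and the dominated convergence argument after their (15). (Numbers
refer to the arXiv version.)

\medskip

The limits are expressed through the $3\times3$ matrices
\begin{equation}\label{VU}
\bV_i=\bX_i^T\bX_i,\qquad
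\bU_i=\sum_{h=-\infty}^{\infty}
\cov\big(\bX_i^T\by_{t+h-1}\varepsilon_{i,t+h},\;\bX_i^T\by_{t-1}\varepsilon_{i,t}\big),
\end{equation}
which are (8) and (9) of that paper.

\subsection{Asymptotics for fixed $p$}

The result for fixed $p$, Theorem 1 of Dou et al.\ (2016), is a by-product of our proof.

\begin{theorem}\label{thm1}
Suppose that A1--A3 hold and $p$ is fixed. Then, as $n\to\infty$,
\[
\sqrt n(\wh\btheta_i-\btheta_i)\xrightarrow{d}N(0,\bV_i^{-1}\bU_i\bV_i^{-1}).
\]
\end{theorem}

\subsection{Asymptotics with diverging $p$}

Now $\bU_i$ and $\bV_i$ change with $p$. We take $\bU_i^{-1/2}$ to be the positive
definite square root of $\bU_i^{-1}$.

\begin{theorem}\label{thm2}
Suppose that A1--A3 hold and $n,p\to\infty$.
\begin{itemize}
\item[(i)] If $p=o(\sqrt n)$ and $\bU_i^{-1}$ stays bounded, then
\[
\sqrt n\,\bU_i^{-1/2}\bV_i(\wh\btheta_i-\btheta_i)\xrightarrow{d}N(0,\bI_3).
\]
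\item[(ii)] If $\sqrt n=O(p)$, $p=o(n)$ and $\bV_i^{-1}$ stays bounded, then
\[
\|\wh\btheta_i-\btheta_i\|_2=O_p(p/n).
\]
\end{itemize}
\end{theorem}

\noindent
{\bf Remark 2}. The boundedness of the two inverses is not written in Theorem 2 of
Dou et al.\ (2016), but their proof relies on both. Its assertion (1) discards
$o_p(1)$ terms which are afterwards multiplied by $\bU_i^{-1/2}$. Its assertion (2)
passes from entrywise approximation of $\bV_i$ to
$\bV_i(\wh\bX_i^T\wh\bX_i)^{-1}\xrightarrow{P}\bI_3$. Each part above assumes only
one of the two bounds, and Section 4 shows that each part becomes false if that bound
is deleted. Note also that the boundedness of $\btheta_i$ is automatic when
$\bV_i^{-1}$ is bounded, by A2(c) and the identity
$\btheta_i=\bV_i^{-1}\E(\bX_i^T\by_{t-1}y_{i,t})$.

\section{Examples}

The examples in this section support Remark 2 and play no part in the proofs. Let
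$p\ge3$ and $i=1$, and let $w_{12}=w_{23}=1$ be the only nonzero weights. For
$\lambda\in\{1,2\}$ consider the following case of (\ref{model}):
\[
y_{1,t}=\lambda y_{2,t-1}+\varepsilon_{1,t},\qquad
y_{2,t}=y_{3,t-1}+\varepsilon_{2,t},\qquad
y_{k,t}=\varepsilon_{k,t}\quad(k\ge3).
\]
The errors are independent and symmetric, with values in $\{-1,0,1\}$ and
$P(\varepsilon_{k,t}\ne0)=\pi_k>0$. Then $\alpha(k)=0$ for $k\ge3$, and the
coordinates of $\by_t$ are independent and bounded by 5. With $v_k=\var(y_{k,t})$,
\[
\bX_1=(v_3\be_3,\;v_1\be_1,\;v_2\be_2),\qquad
\bV_1=\diag(v_3^2,v_1^2,v_2^2),\qquad
\bU_1=\pi_1\diag(v_3^3,v_1^3,v_2^3).
\]
Thus A1--A3 hold, and $\bU_1$ and $\bV_1$ are invertible for every $p$.

\subsection{Scenario 1}

Take $n=p^3$, $\pi_1=n^{-2}$ and $\pi_k=1$ for $k\ge2$. Here $\bV_1^{-1}$ is bounded,
so $\wh\bX_1^T\wh\bX_1$ is invertible with probability tending to 1, by
(\ref{expansion}) below. With probability at least $1-1/n$ the errors
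$\varepsilon_{1,1},\ldots,\varepsilon_{1,n}$ all vanish. Hence
$P(\wh\btheta_1=\btheta_1)\to1$, and the conclusion of (i) fails.

\subsection{Scenario 2}

Take $n=p^2$ and $\pi_k=n^{-2}$ for all $k$. For either value of $\lambda$, the
sample $\by_0,\ldots,\by_n$ is identically zero with probability at least
$1-p(n+3)/n^2\to1$. No estimator can then be consistent for both values, and the
conclusion of (ii) fails.

\section{Final remark}

In the proof, the dimension enters only through the number of entries of a vector or
matrix, and the serial dependence only through one covariance inequality. Lemma
\ref{clt} does not use model (\ref{model}), so it can also replace the blocking
argument for other estimators whose leading term is an average over a stationary
mixing array. Corollary 1 and Theorems 3 and 4 of Dou et al.\ (2016) are not treated
here.

\section*{Appendix: Proofs}

We first deduce the theorems from Lemma \ref{clt}, which is proved at the end.
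Constants $C$ do not depend on $n$ or $p$. Put $r=2+\gamma/2$ and
$b_h=32\,\alpha(h-1)^{1-2/r}$ for $h\ge1$. Since $1-2/r=\gamma/(4+\gamma)$, A2(b)
says that $\sum_h b_h<\infty$.

Davydov's (1968) inequality states that if $s<t$, $\xi$ is
$\cF_{-\infty}^s$-measurable and $\eta$ is $\cF_{t-1}^\infty$-measurable, then
\begin{equation}\label{davydov}
|\E(\xi\eta)-\E\xi\,\E\eta|\le b_{t-s}\,\|\xi\|_{L^r}\|\eta\|_{L^r}.
\end{equation}
See Proposition 2.5 of Fan and Yao (2003). The constant is 8 for real variables, and
32 covers complex ones by taking real and imaginary parts. In particular, every real
sequence $\xi_t=f(\by_{t-1},\by_t)$ satisfies
\begin{equation}\label{sumcov}
\sum_{h=-\infty}^\infty|\cov(\xi_0,\xi_h)|\le C\|\xi_0\|_{L^r}^2 .
\end{equation}
The left side bounds both $n\var(n^{-1}\sum_{t=1}^n\xi_t)$ and its limit, the
long-run variance $\sum_h\cov(\xi_0,\xi_h)$.

\bigskip

\noindent
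{\bf Proof of Theorem \ref{thm2}.}
We drop the subscript $i$. By A2(c) and (\ref{row}), the components of $\by_{t-1}$,
$\bX^T\by_{t-1}$ and $\bx_t$, and the error $\varepsilon_t=\varepsilon_{i,t}$, are
bounded in $L^{2r}$. The product of any two of them is therefore bounded in $L^r$. Put
\[
\bDelta=\wh\bX-\bX,\qquad
\bg=\wh\bY-\wh\bX\btheta=\frac1n\sum_{t=1}^n\by_{t-1}\varepsilon_t ,
\]
and note that $\E\bg=0$ by A2(a). Each entry of $\bDelta$, $\bg$, $\bX^T\bDelta$ and
$\bX^T\bg$ is a centered average of such products, so by (\ref{sumcov}) its second
moment is at most $C/n$. Counting entries, we get
\begin{equation}\label{orders}
\|\bDelta\|_2+\|\bg\|_2=O_p\big(\sqrt{p/n}\big),\qquad
\|\bX^T\bDelta\|_2+\|\bX^T\bg\|_2=O_p(n^{-1/2}).
\end{equation}
Substituting $\wh\bX=\bX+\bDelta$ gives
\begin{equation}\label{expansion}
\wh\bX^T\wh\bX=\bV+O_p(n^{-1/2}+p/n),\qquad
\wh\bX^T\bg=\bX^T\bg+O_p(p/n).
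\end{equation}

In both parts of the theorem, $\|\bV^{-1}\|_2\,(n^{-1/2}+p/n)\to0$. This is immediate
in (ii). In (i), note that for $\ba\in\mathbb R^3$ the number $\ba^T\bU\ba$ is the
long-run variance of $(\bX\ba)^T\by_{t-1}\varepsilon_t$. By (\ref{sumcov}) and the
triangle inequality in $L^r$,
\[
\ba^T\bU\ba\le C\|\bX\ba\|_1^2\le Cp\,\ba^T\bV\ba .
\]
Hence $\|\bV^{-1}\|_2=O(p)$, which suffices because $p=o(\sqrt n)$.

It follows that $\wh\bX^T\wh\bX\,\bV^{-1}\xrightarrow{P}\bI_3$. So $\wh\btheta$ is
well defined with probability tending to 1, and
\begin{equation}\label{linear}
\bV(\wh\btheta-\btheta)=\bV(\wh\bX^T\wh\bX)^{-1}\wh\bX^T\bg
=\{\bI_3+o_p(1)\}\{\bX^T\bg+O_p(p/n)\}.
\end{equation}
If $\sqrt n=O(p)$, the right side is $O_p(p/n)$ by (\ref{orders}). This proves (ii).

In case (i), (\ref{orders}) and (\ref{linear}) give, for each fixed $\ba\in\mathbb R^3$,
\[
\sqrt n\,\ba^T\bU^{-1/2}\bV(\wh\btheta-\btheta)=\frac1{\sqrt n}\sum_{t=1}^n\xi_t+o_p(1),
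\qquad \xi_t=\ba^T\bU^{-1/2}\bX^T\by_{t-1}\varepsilon_t .
\]
The $\xi_t$ have mean zero and are bounded in $L^r$. By (\ref{VU}) their long-run
variance is $\|\ba\|_2^2$. Lemma \ref{clt} shows that the characteristic function of
$\sqrt n\,\bU^{-1/2}\bV(\wh\btheta-\btheta)$ at $\ba$ tends to
$\exp(-\|\ba\|_2^2/2)$. This proves (i).
\qqed

\noindent
{\bf Proof of Theorem \ref{thm1}.}
Now $\bV$ is a fixed invertible matrix, so (\ref{expansion}) again gives
(\ref{linear}). Apply Lemma \ref{clt} to
$\xi_t=\ba^T\bV^{-1}\bX^T\by_{t-1}\varepsilon_t$, whose long-run variance is
$\ba^T\bV^{-1}\bU\bV^{-1}\ba$.
\qqed

\noindent
{\bf Remark 3}. Estimating $\bSigma_0$ by $n^{-1}\sum_{t=1}^n\by_t\by_t^T$ adds
$\bR=n^{-1}(\by_n\by_n^T-\by_0\by_0^T)(\mathbf 0,\be_i,\bw_i)$ to $\bDelta$ and
$-\bR\btheta$ to $\bg$. The entries of $\bR$ and $\bX^T\bR$ have $L^2$ norm at most
$C/n$. Thus (\ref{orders}) still holds, $\bX^T\bg$ changes by $O_p(1/n)$, and both
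proofs go through.

\begin{lemma}\label{clt}
Assume A2(b), and let $p$ depend on $n$ in any way. For each $n$ let
$\xi_t=f_n(\by_{t-1},\by_t)$ be real, with $\E\xi_t=0$ and $\|\xi_t\|_{L^r}\le K$,
where $K$ is a constant. Put $\sigma_n^2=\sum_{h=-\infty}^\infty\cov(\xi_0,\xi_h)$
and $\iota=\sqrt{-1}$. Then, as $n\to\infty$,
\[
\E\exp\Big(\frac{\iota}{\sqrt n}\sum_{t=1}^n\xi_t\Big)-e^{-\sigma_n^2/2}\to0 .
\]
\end{lemma}

\noindent
{\bf Proof.}
Write $S_k=n^{-1/2}(\xi_1+\cdots+\xi_k)$ and $\phi_k=\E e^{\iota S_k}$, with $S_0=0$.
Fix an integer $m\ge1$, and put
\[
\delta_m=K^2\sum_{h\ge1}\min(h/m,\,1)\,b_h,\qquad \rho=e^{-m\sigma_n^2/(2n)} .
\]
By (\ref{sumcov}), $0\le\sigma_n^2\le CK^2$.

We first compare $\phi_{k+m}$ with $\phi_k\phi_m$. By stationarity, their difference
is the covariance, in the bilinear sense of (\ref{davydov}), of the two telescoping
sums
\begin{align*}
e^{\iota S_k}-1&=\sum_{s=1}^{k}e^{\iota S_{s-1}}\big(e^{\iota\xi_s/\sqrt n}-1\big),\\
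e^{\iota(S_{k+m}-S_k)}-1&=\sum_{t=k+1}^{k+m}\big(e^{\iota\xi_t/\sqrt n}-1\big)
e^{\iota(S_{k+m}-S_t)} .
\end{align*}
The term with index $s$ is $\cF_{-\infty}^s$-measurable, and the term with index $t$
is $\cF_{t-1}^\infty$-measurable. Each has $L^r$ norm at most $K/\sqrt n$, since
$|e^{\iota x}-1|\le|x|$. At most $\min(h,m)$ of the pairs $(s,t)$ have $t-s=h$.
Summing (\ref{davydov}) over all pairs, we obtain
\begin{equation}\label{key}
|\phi_{k+m}-\phi_k\phi_m|\le\frac{m\delta_m}{n}\qquad\text{for all }k\ge0 .
\end{equation}

We next compare $\phi_m$ with $\rho$. Again by (\ref{davydov}),
\[
|m\sigma_n^2-n\E S_m^2|=2\,\Big|\sum_{h\ge1}\min(h,m)\,\cov(\xi_0,\xi_h)\Big|\le2m\delta_m .
\]
Let $\nu=\min(r,3)>2$. Then
$|e^{\iota x}-1-\iota x+x^2/2|\le\min(x^2,|x|^3)\le|x|^\nu$, and
$\E|S_m|^\nu\le(mK/\sqrt n)^\nu=o(1/n)$ because $m$ is fixed. Hence
$\phi_m=1-\E S_m^2/2+o(1/n)$. As $\rho=1-m\sigma_n^2/(2n)+o(1/n)$, this gives
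\begin{equation}\label{block}
|\phi_m-\rho|\le\frac{m\delta_m}{n}+o(1/n).
\end{equation}

Since $|\phi_k|\le1$, (\ref{key}) and (\ref{block}) yield
$|\phi_{k+m}-\rho\phi_k|\le2m\delta_m/n+o(1/n)$, uniformly in $k$. Apply this
$q=\lfloor n/m\rfloor$ times, starting from $\phi_0=1$ and using $0<\rho\le1$, to get
\[
|\phi_{qm}-\rho^q|\le2\delta_m+o(1).
\]
Finally, $|\phi_n-\phi_{qm}|\le mK/\sqrt n$ and
$|\rho^q-e^{-\sigma_n^2/2}|\le m\sigma_n^2/(2n)$. Therefore
\[
\limsup_{n\to\infty}\big|\phi_n-e^{-\sigma_n^2/2}\big|\le2\delta_m .
\]
This holds for every $m$, and $\delta_m\to0$ as $m\to\infty$ because
$\sum_hb_h<\infty$.
\qqed

\section*{References}

\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Arab, I. and Oliveira, P.E. (2017). Asymptotic results for certain weak
dependent random variables. arXiv:1702.01092.

\item Bolthausen, E. (1982). On the central limit theorem for stationary mixing
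random fields. {\sl Annals of Probability}, {\bf 10}, 1047--1050.

\item Davydov, Yu.A. (1968). Convergence of distributions generated by stationary
stochastic processes. {\sl Teor. Veroyatnost. i Primenen.}, {\bf 13}, 730--737.

\item Dou, B., Parrella, M.L. and Yao, Q. (2016). Generalized Yule-Walker estimation
for spatio-temporal models with unknown diagonal coefficients. {\sl Journal of
Econometrics}, {\bf 194}, 369--382. arXiv:1505.01177.

\item Fan, J. and Yao, Q. (2003). {\sl Nonlinear Time Series: Nonparametric and
Parametric Methods}. Springer, New York.

\item Francq, C. and Zako\"{\i}an, J.-M. (2005). A central limit theorem for mixing
triangular arrays of variables whose dependence is allowed to grow with the sample
size. {\sl Econometric Theory}, {\bf 21}, 1165--1171.

\item Gao, Z., Ma, Y., Wang, H. and Yao, Q. (2019). Banded spatio-temporal
autoregressions. {\sl Journal of Econometrics}, {\bf 208}, 211--230. arXiv:1803.01699.

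\item Ibragimov, I.A. (1962). Some limit theorems for stationary processes.
{\sl Teor. Veroyatnost. i Primenen.}, {\bf 7}, 361--392.

\item Neumann, M.H. (2013). A central limit theorem for triangular arrays of weakly
dependent random variables, with applications in statistics. {\sl ESAIM: Probability
and Statistics}, {\bf 17}, 120--134.

\item Newman, C.M. (1980). Normal fluctuations and the FKG inequalities.
{\sl Communications in Mathematical Physics}, {\bf 74}, 119--128.

\item Peligrad, M. and Utev, S. (1997). Central limit theorem for linear processes.
{\sl Annals of Probability}, {\bf 25}, 443--456.

\item Reuvers, H. and Wijler, E. (2021). Sparse generalized Yule-Walker estimation
for large spatio-temporal autoregressions with an application to NO2 satellite data.
arXiv:2108.02864.

\item Rio, E. (1997). About the Lindeberg method for strongly mixing sequences.
{\sl ESAIM: Probability and Statistics}, {\bf 1}, 35--61.

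\item Yu, J., de Jong, R. and Lee, L.-F. (2008). Quasi-maximum likelihood estimators
for spatial dynamic panel data with fixed effects when both $n$ and $T$ are large.
{\sl Journal of Econometrics}, {\bf 146}, 118--134.
\end{list}

\end{document}
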